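# A Single-Rank Update Method of Optimal Order for Nonlinear Systems with Lipschitz Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single-rank secant method for $N$ equations in $N$ unknowns whose R-order is at least the positive root $\rho_N$ of $t^{N+1}=t^N+1$. It takes full steps, uses one function value and $O(N^2)$ operations per step, and needs no derivatives, restarts or independence of the steps. The Jacobian is assumed Lipschitz, and the starting point and matrix must either be close to a simple root and its Jacobian or, with suitable parameters, satisfy Dennis's Kantorovich-type conditions. For this smoothness class, no deterministic method using one function value per step can guarantee a higher order. The matrices converge, and their limit is the Jacobian at the root unless the order exceeds $\rho_N$. By contrast, for $N\ge2$, full-step single-rank methods with uniformly bounded deterioration factors, Broyden's among them, have worst-case order below $3^{1/(2N)}$.

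## 1. Introduction

J. E. Dennis [6] analyzed Broyden's method [3] for $F(x)=0$, $x\in\mathbb R^N$, as one member of the class of single-rank update methods, and gave a heuristic reason for preferring it to the others. We determine the best order of convergence that a member of this class can guarantee under his hypotheses, and we exhibit a member that attains it.

Write $F_n=F(x_n)$, $s_n=x_{n+1}-x_n$ and $y_n=F_{n+1}-F_n$. With full steps, the class consists of the iterations

$$x_{n+1}=x_n-B_n^{-1}F_n,\qquad B_{n+1}=B_n+\frac{(y_n-B_ns_n)v_n^T}{v_n^Ts_n}. \tag{1}$$

A method is a rule for selecting $v_n$ from what has been computed; in the notation of [6], $v_n=B_n^Td_n$. Dennis's bound for the error in $B_n$ is multiplied at each step by the deterioration factor

$$q_n=\frac{\|v_n\|\,\|s_n\|}{|v_n^Ts_n|}. \tag{2}$$

Up to scaling, only Broyden's choice $v_n=s_n$ gives $q_n=1$.

Broyden's method is locally Q-superlinearly convergent [4], with R-order at least $2^{1/(2N)}$ [7]. The sequential secant method of Wolfe [18] and Barnes [1] also has the form (1). It has the larger order $\rho_N$, the positive root of

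$$t^{N+1}=t^N+1,$$

for which $\log\rho_N\sim(\log N)/N$. However, this requires every $N$ consecutive steps to be uniformly independent [14], which the iteration does not ensure.

The known remedies all give something up. Auxiliary function values restore the order per step, but raise the cost of a step [15]. Discarding old secant equations gives superlinear convergence [5], [8], without a guarantee of order $\rho_N$. The result closest to ours is that of Griewank, Schlenkrich and Walther [9], who obtain order $\rho_N$ with no independence assumption by using products with the transposed Jacobian. The recent account in [19] lists that result, Gay's, and an $(N+1)$-step quadratic rate for a variant of Anderson acceleration.

We show that a suitable choice of $v_n$ is enough. Fix $0<\theta<1$ and $0<\mu\le2$, put $P_0=I$, and let

$$v_n=P_ns_n,\qquad P_{n+1}=P_n-\frac{v_nv_n^T}{v_n^Ts_n}+\omega_n^2I,\qquad \omega_n^2=\mu\,\theta^{-n}\frac{\|s_n\|^2}{\|s_0\|^2}. \tag{3}$$

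We call (1), (3) the *weighted method*. If $B_n^{-1}$ is updated directly, a step costs $O(N^2)$ operations.

The form of (3) is that of a Kalman filter. Its use for estimating Jacobians, together with an ellipsoidal error bound, is due to Thomas [17], whose added multiple of the identity has size $\|s_n\|$. Our contributions are the weights in (3) and the analysis of the order for arbitrary step directions. The square in $\omega_n^2$ produces the order $\rho_N$, while the factor $\theta^{-n}$ keeps the accumulated error finite.

Section 2 contains the two basic estimates. Section 3 proves convergence under the hypotheses of the Kantorovich-type and local theorems of [6]. Section 4 establishes the order, the convergence of the matrices, and optimality for Lipschitz Jacobians. Section 5 shows that for $N\ge2$ this order is incompatible with any uniform bound on $q_n$.

## 2. Weighted Error Bounds for the Jacobian Approximation

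Let $F$ be continuously differentiable on an open convex set $D_0$, with Jacobian $J$. We use the Euclidean vector norm and its induced matrix norm, and $\preceq$ denotes the semidefinite order. The iteration stops if $F_n=0$, so all steps considered are nonzero. We say that $x_n\to x^*$ has R-order at least $t>1$ if $\|x_n-x^*\|\le\exp(-ct^n)$ for some $c>0$ and all large $n$.

For iterates of the weighted method lying in $D_0$, put

$$A_n=\int_0^1J(x_n+ts_n)\,dt,\qquad E_n=B_n-A_n,\qquad \Delta_n=A_{n+1}-A_n,$$

$$f_n=\frac{F_{n+1}}{(s_n^TP_ns_n)^{1/2}},\qquad g_n=\frac{P_ns_n}{(s_n^TP_ns_n)^{1/2}},\qquad \pi_n=\frac{s_n^TP_ns_n}{\|s_n\|^2}.$$

Since $A_ns_n=y_n$ and $B_ns_n=-F_n$, we have

$$F_{n+1}=-E_ns_n,\qquad B_{n+1}=B_n+f_ng_n^T,\qquad P_{n+1}=P_n-g_ng_n^T+\omega_n^2I. \tag{4}$$

If $P_n$ is positive definite, then $P_n-g_ng_n^T$ is semidefinite with null vector $s_n$. Hence every $P_n$ is positive definite.

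**LEMMA 1.** *If $x_n,x_{n+1},x_{n+2}\in D_0$, then*

$$E_{n+1}P_{n+1}^{-1}E_{n+1}^T+f_nf_n^T\preceq E_nP_n^{-1}E_n^T+\omega_n^{-2}\Delta_n\Delta_n^T .$$

*Proof.* Let $Z_n=E_nP_n^{-1/2}$, let $p$ be the unit vector along $P_n^{1/2}s_n$, and let $\Pi=I-pp^T$. By (4), $Z_np=-f_n$ and

$$B_{n+1}-A_n=Z_n\Pi P_n^{1/2},\qquad P_{n+1}=P_n^{1/2}\Pi P_n^{1/2}+\omega_n^2I. \tag{5}$$

Therefore

$$Z_{n+1}=\begin{pmatrix}Z_n\Pi&-\omega_n^{-1}\Delta_n\end{pmatrix}U,\qquad U=\begin{pmatrix}\Pi P_n^{1/2}\\ \omega_nI\end{pmatrix}P_{n+1}^{-1/2}.$$

By (5), $U^TU=I$, so $UU^T\preceq I$. Thus

$$Z_{n+1}Z_{n+1}^T\preceq Z_n\Pi Z_n^T+\omega_n^{-2}\Delta_n\Delta_n^T,$$

and $Z_n\Pi Z_n^T=Z_nZ_n^T-f_nf_n^T$. ∎

The resulting bounds do not involve $q_n$. Define $b_n,c_n\ge0$ by

$$b_n^2=1+\sum_{j<n}\omega_j^2,\qquad c_n^2=\|E_0\|^2+\sum_{j<n}\omega_j^{-2}\|\Delta_j\|^2 .$$

**THEOREM 1.** *Let $x_0,\dots,x_{n+1}\in D_0$ be generated by the weighted method. Then*

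$$\|E_nu\|\le c_n(u^TP_nu)^{1/2}\quad\text{for all }u\in\mathbb R^N, \tag{6}$$

$$\|B_n-A_n\|\le b_nc_n,\qquad \|B_{n+1}-A_n\|\le b_nc_n, \tag{7}$$

$$\sum_{j<n}\|f_j\|^2\le Nc_n^2,\qquad \sum_{j<n}\|g_j\|^2\le Nb_n^2. \tag{8}$$

*Proof.* Summing Lemma 1, and summing the last identity in (4), we obtain

$$Z_nZ_n^T+\sum_{j<n}f_jf_j^T\preceq c_n^2I,\qquad P_n+\sum_{j<n}g_jg_j^T=b_n^2I.$$

Taking traces gives (8). Also $\|Z_n\|\le c_n$ and $\|P_n^{1/2}\|\le b_n$, which together with (5) give (6) and (7). ∎

By (4) and (6), a step makes good progress when $\pi_n$ is small. An individual $\pi_n$ need not be small. The next lemma controls products of the $\pi_n$, whatever the directions of the steps. Telescoping determinants in this way is familiar from recursive least squares [11].

Let $\lambda_1\le\dots\le\lambda_N$ denote eigenvalues, and set $\omega_j=1$ for $j<0$.

**LEMMA 2.** *For every $n\ge0$,*

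$$\lambda_1(P_n)=\omega_{n-1}^2,\qquad \lambda_i(P_n)\ge\omega_{n-i}^2\quad(1\le i\le N), \tag{9}$$

$$\pi_n\le\Bigl(1+\frac{\omega_n^2}{\omega_{n-1}^2}\Bigr)^{N-1}\omega_n^2\,\frac{\det P_n}{\det P_{n+1}}. \tag{10}$$

*Proof.* Let $\widetilde P=P_n-g_ng_n^T$. Then $\lambda_1(\widetilde P)=0$, and interlacing gives $\lambda_{i+1}(\widetilde P)\ge\lambda_i(P_n)$. Since $P_{n+1}=\widetilde P+\omega_n^2I$, (9) follows by induction.

Take an orthonormal basis beginning with $s_n/\|s_n\|$. The leading entry of $P_n$ is then $\pi_n$, and $\widetilde P$ is its Schur complement bordered by zeros. Hence

$$\det P_n=\pi_n\prod_{i\ge2}\lambda_i(\widetilde P),\qquad \det P_{n+1}=\omega_n^2\prod_{i\ge2}\bigl(\lambda_i(\widetilde P)+\omega_n^2\bigr).$$

Each $\lambda_i(\widetilde P)$ in these products is at least $\omega_{n-1}^2$, which proves (10). ∎

## 3. A Kantorovich-Type Analysis for the Weighted Method

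*Definition.* An infinite run of the weighted method is *regular* if its iterates lie in $D_0$ and converge to some $x^*\in D_0$, and there are constants $\Gamma,b,c$ such that

$$\|B_n^{-1}\|\le\Gamma,\quad b_n\le b,\quad c_n\le c\quad\text{for all }n,\qquad \Gamma bc\le\theta .$$

In a regular run, (4) and (7) give $\|s_{n+1}\|\le\theta\|s_n\|$ and $F(x^*)=0$.

The hypotheses of the next theorem are those under which Theorem 3 of [6] proves the convergence of Broyden's method.

**THEOREM 2.** *Let $J$ have Lipschitz constant $K>0$ on $D_0$, and suppose that*

$$\|B_0-J(x_0)\|\le\delta,\qquad \|B_0^{-1}\|\le\beta,\qquad 0<\|B_0^{-1}F_0\|\le\eta .$$

*Assume $3\beta\delta<1$ and $h=\beta K\eta/(1-3\beta\delta)^2\le\frac18$. Assume also that $D_0$ contains the open ball about $x_0$ of radius*

$$r_0=\frac{1-(1-8h)^{1/2}}{4\beta K}(1-3\beta\delta).$$

*Put $p=\beta(\delta+Kr_0)$ and choose*

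$$\theta=\frac{p}{1-2p},\qquad \mu=\frac{(1+\theta)K\eta}{2\delta+K\eta}.$$

*Then the weighted method is well defined, and its run either ends at a root or is regular. In both cases the root lies in this ball.*

*Proof.* Let $a=\beta\delta$ and $z=\beta Kr_0$, so that

$$p=a+z,\qquad 0<z\le(1-3a)/4,\qquad \eta=r_0(1-3a-2z).$$

Thus $0<p<\frac13$, and the parameters are admissible. Moreover,

$$2p(1-3a-2z)\ge p(1-3a)=z+a(1-3p)\ge z.$$

This says that $(1-3a-2z)(1-2p)\le1-3p$, or equivalently

$$\eta/(1-\theta)\le r_0. \tag{11}$$

Set

$$\delta'=\delta+\tfrac12K\eta,\qquad b^2=1+\frac{\mu}{1-\theta},\qquad c=\delta'b,\qquad \Gamma=\frac{\beta}{1-2p}.$$

Since $\mu\delta'=\frac12(1+\theta)K\eta$, we have $bc=\delta+K\eta/(1-\theta)\le p/\beta$. Hence $\Gamma bc\le\theta$.

Suppose that $x_0,\dots,x_{n+1}$ exist and that $\|s_j\|\le\theta\|s_{j-1}\|$ for $1\le j\le n$. By (11), these points lie in the ball. We have $\|E_0\|\le\delta'$. For $j<n$, comparison of $A_j$ and $A_{j+1}$ with $J(x_{j+1})$ gives $\|\Delta_j\|\le\frac12K(1+\theta)\|s_j\|$. Consequently

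$$\omega_j^2\le\mu\theta^j,\qquad \omega_j^{-2}\|\Delta_j\|^2\le\mu\delta'^2\theta^j,$$

so $b_n\le b$ and $c_n\le c$. By (7),

$$\|B_{n+1}-B_0\|\le bc+\|A_n-B_0\|\le2p/\beta .$$

The Banach lemma gives $\|B_{n+1}^{-1}\|\le\Gamma$. Hence $\|s_{n+1}\|\le\Gamma bc\|s_n\|\le\theta\|s_n\|$, which completes the induction.

Finally, $\|s_1\|\le\Gamma\delta'\|s_0\|<\theta\|s_0\|$. Thus $\sum\|s_n\|<r_0$, and the limit lies in the open ball. ∎

For local convergence the parameters need no tuning; one may take $\mu=1$ and $\theta=\frac12$. As in Theorem 5 of [6], a Lipschitz condition at the root suffices.

**THEOREM 3.** *Let $x^*\in D_0$ be a root at which $J_*=J(x^*)$ is invertible, and let $\|J(x)-J_*\|\le K\|x-x^*\|$ on $D_0$. For any $0<\theta<1$ and $0<\mu\le2$ there are $\epsilon,\delta>0$ with the following property. If $\|x_0-x^*\|\le\epsilon$ and $\|B_0-J_*\|\le\delta$, then the weighted method either ends at $x^*$ or has a regular run converging to $x^*$.*

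*Proof.* Let $\beta=\|J_*^{-1}\|$. Choose a closed ball $V\subset D_0$ about $x^*$ on which $\|x-x^*\|\le2\beta\|F(x)\|$, and take $\delta\le1/(2\beta)$. Implied constants below do not depend on $n,\epsilon,\delta$.

Suppose that $\|B_j-J_*\|\le1/(2\beta)$ for $j\le n$, and that $\|s_j\|\le\theta\|s_{j-1}\|$ for $1\le j\le n$. Since $\|s_0\|=O(\epsilon)$, the points $x_0,\dots,x_{n+1}$ are within $O(\epsilon)$ of $x^*$. They lie in $V$ if $\epsilon$ is small, and $\|A_j-J_*\|=O(\epsilon)$ for $j\le n$.

With $M=2\beta\|J_*\|+1$, we have

$$\|x_j-x^*\|\le2\beta\|B_js_j\|\le M\|s_j\|.$$

For $j<n$, the segments defining $A_j$ and $A_{j+1}$ are therefore within $(M+2)\|s_j\|$ of $x^*$. Thus $\|\Delta_j\|\le L\|s_j\|$, where $L=2K(M+2)$, and

$$b_n^2\le b^2:=1+\frac{\mu}{1-\theta},\qquad c_n^2\le\|E_0\|^2+\frac{L^2\|s_0\|^2}{\mu(1-\theta)}=:c^2.$$

Here $c=O(\delta+\epsilon)$. Choose $\epsilon,\delta$ so small that $bc+\|A_n-J_*\|\le\theta/(2\beta)$; this choice is independent of $n$. Then (7) gives $\|B_{n+1}-J_*\|\le1/(2\beta)$. Hence $\|B_{n+1}^{-1}\|\le\Gamma:=2\beta$ and $\|s_{n+1}\|\le\theta\|s_n\|$.

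This completes the induction. The limit is a root in $V$, and so it is $x^*$. ∎

## 4. The Order of Convergence

We first isolate the recurrence which produces $\rho_N$. Empty sums are zero and empty products are one.

**LEMMA 3.** *Let $m\ge1$ be an integer, and let $\lambda>0$ and $C\ge0$. Suppose that for all $n\ge0$,*

$$\ell_n\ge\lambda n,\qquad \ell_n\ge\sum_{j=0}^{n-m-1}\ell_j-Cn .$$

*Then $\ell_n\ge\rho_m^{\,n-n_0}$ for $n\ge n_0$, where $n_0=m+\lceil\max\{2m+2,\,(16C+8)/\lambda\}\rceil$.*

*Proof.* Put $T_n=\sum_{j=0}^{n-m-1}\ell_j-C(n+1)$, so that $\ell_n\ge T_n+C$. For $n\ge m$,

$$T_{n+1}=T_n+\ell_{n-m}-C\ge T_n+T_{n-m}.$$

For $n\ge n_0-m$, the first hypothesis gives $T_n\ge\lambda n^2/8-2Cn\ge1$. Thus $T_n\ge\rho_m^{\,n-n_0}$ for $n_0-m\le n\le n_0$. The recurrence extends this to all larger $n$. ∎

The following is our main result. It applies to every nonterminating run in Theorems 2 and 3.

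**THEOREM 4.** *A regular run of the weighted method has the following properties.*

(a) *Its R-order is at least $\rho_N$. More precisely, there is a constant $k$, depending only on $\theta$, such that*

$$\|x_n-x^*\|\le\frac{\|s_0\|}{1-\theta}\exp\bigl(-\tfrac12\rho_N^{\,n-kN}\bigr)\qquad(n\ge kN).$$

(b) *It converges Q-superlinearly, and $\|x_{n+N+1}-x^*\|=o(\|x_n-x^*\|^2)$.*

(c) *The series $\sum\|B_{n+1}-B_n\|$ converges, so $B_n$ has a limit $B_\infty$.*

(d) *Let $m=\dim\ker(B_\infty-J(x^*))$. Then $m\ge1$ and the R-order is at least $\rho_m$. In particular, either $B_n\to J(x^*)$ or the R-order is at least $\rho_{N-1}>\rho_N$.*

*Proof.* (a) Since $b\ge1$, we have $\Gamma c\le\theta$. Hence (4) and (6) give

$$\|s_{j+1}\|\le\theta\pi_j^{1/2}\|s_j\|,\qquad\text{and so}\qquad \omega_{j+1}^2\le\pi_j\omega_j^2. \tag{12}$$

The contraction of the steps gives $\omega_{j+1}^2\le\theta\omega_j^2$ for $j\ge0$. Also $\omega_0^2=\mu\le2$. The first factor on the right of (10) is therefore at most $3^{N-1}$.

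Put $\ell_n=\log(\mu/\omega_n^2)$, so that $\ell_n\ge n\log(1/\theta)$. Multiplying the inequalities (12) and then using (10), we get

$$e^{-\ell_n}\le\prod_{j<n}\pi_j\le\frac{3^{(N-1)n}}{\det P_n}\prod_{j=0}^{n-1}\omega_j^2. \tag{13}$$

By (9), $\det P_n\ge\omega_{n-1}^2\cdots\omega_{n-N}^2$. This cancels the last $N$ factors of the product, or all of them if $n<N$. Each remaining factor is at most $2e^{-\ell_j}$, so

$$\ell_n\ge\sum_{j=0}^{n-N-1}\ell_j-nN\log3 .$$

Apply Lemma 3 with $m=N$, $C=N\log3$ and $\lambda=\log(1/\theta)$. Its index $n_0$ is at most $kN$, with $k$ depending only on $\theta$. The assertion follows because $\|s_n\|\le\|s_0\|e^{-\ell_n/2}$ and $\|x_n-x^*\|\le\|s_n\|/(1-\theta)$.

(b) We have $\|s_{n+1}\|\le\Gamma b\|f_n\|\,\|s_n\|$, and $f_n\to0$ by (8). Thus $\|s_{n+1}\|/\|s_n\|\to0$. It follows that $\|x_n-x^*\|/\|s_n\|\to1$, and the convergence is Q-superlinear.

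Next, (9) and (10) give

$$\prod_{j=n}^{n+N}\pi_j=O(\omega_n^2\det P_n)=O(\omega_n^2\omega_{n-1}^2).$$

By (12), $\|s_{n+N+1}\|=O(\|s_n\|^2\,\theta^{-n}\|s_{n-1}\|)$. Superlinear convergence implies $\theta^{-n}\|s_{n-1}\|\to0$.

(c) By (4), (8) and the Cauchy inequality,

$$\sum\|B_{n+1}-B_n\|=\sum\|f_n\|\,\|g_n\|\le Nbc.$$

(d) By (4) and (8), $P_n$ has a limit $P_\infty$. Since $A_n\to J(x^*)$, (6) gives

$$\|(B_\infty-J(x^*))u\|^2\le c^2u^TP_\infty u\qquad(u\in\mathbb R^N).$$

Thus $\dim\ker P_\infty\le m$. As $\lambda_1(P_n)=\omega_{n-1}^2\to0$, we have $m\ge1$.

The eigenvalues $\lambda_i(P_n)$ with $i>m$ have positive limits. By (9) there is therefore $\kappa>0$ such that

$$\det P_n\ge\kappa\,\omega_{n-1}^2\cdots\omega_{n-m}^2\quad\text{for all }n.$$

Substitution in (13) yields the hypotheses of Lemma 3 for this $m$ and some $C$. ∎

The number $\rho_N$ has long been regarded as the limit for methods of this kind [9], [10]. To make our claim of optimality self-contained, we include a proof which allows unlimited memory. It constructs the problem while the method runs, as Brent, Winograd and Wolfe [2] did for one equation. Here $\|\cdot\|_{C^2}$ is the largest of the supremum norms of the derivatives of orders $0,1,2$.

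**THEOREM 5.** *Consider any deterministic method which starts at a given $x_0$ and chooses each $x_n$ from the function values at $x_0,\dots,x_{n-1}$. Let $F:\mathbb R^N\to\mathbb R^N$ and $\kappa>0$ be given. There are a $C^2$ map $\Psi$ with $\|\Psi-\mathrm{id}\|_{C^2}\le\kappa$ and a constant $\Lambda$ such that, when the method is applied to $\Psi\circ F$, every iterate satisfies*

$$\|\Psi(F(x_n))\|\ge\exp(-\Lambda\rho_N^{\,n}).$$

*Proof.* For $n\ge-N-1$ put $\epsilon_n=\exp(L+n-\Lambda\rho_N^{\,n})$, where $L>0$ will be large. Given $L$, take $\Lambda$ so large that $\epsilon_{-N-1}\le1$ and $\epsilon_{n+1}\le\epsilon_n/16$ throughout. With $R_n=\epsilon_{n-N-1}$, the equation for $\rho_N$ gives

$$\frac{\epsilon_n}{\epsilon_{n-1}R_n}=e^{N+2-L-n}\qquad(n\ge0). \tag{14}$$

Fix a smooth function $\chi$ equal to $1$ for $\|y\|\le\frac12$ and to $0$ for $\|y\|\ge1$.

We construct maps $\Psi_n$ and real affine functions $\varphi_n$, beginning with $\Psi_0=\mathrm{id}$ and $\varphi_0=1$. At stage $n$, the values $z_j=\Psi_n(F(x_j))$, $j<n$, have been reported to the method, and we require:

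- $\|z_j\|\ge\epsilon_j$ for $j<n$;
- $\varphi_n(0)=1$ and $\|\nabla\varphi_n\|\le1/\epsilon_{n-1}$;
- $\varphi_n(z_j)=0$ whenever $j<n$ and $\|z_j\|<R_n$.

Thus $G(y)=\chi(y/R_n)\varphi_n(y)$ vanishes at every reported value.

The method now selects $x_n$. Put $\hat z=\Psi_n(F(x_n))$, and choose a unit vector $\nu$ orthogonal to the reported values $z_j$ with $n-N<j<n$. Define

$$\psi(y)=y\pm4\epsilon_nG(y)\nu,\qquad \Psi_{n+1}=\psi\circ\Psi_n,\qquad z_n=\psi(\hat z),$$

with the sign chosen so that $|\nu^Tz_n|\ge4\epsilon_n|G(\hat z)|$. The earlier values are unchanged.

On the support of $G$ we have $|\varphi_n|\le2R_n/\epsilon_{n-1}$. Hence $\|G\|_{C^2}=O(1/(\epsilon_{n-1}R_n))$, and (14) gives $\|\psi-\mathrm{id}\|_{C^2}=O(e^{-L-n})$. The constants depend only on $N$ and $\chi$. In particular, for large $L$, $\psi-\mathrm{id}$ has Lipschitz constant at most $\frac12$.

If $\|z_n\|\ge R_{n+1}$, the requirements hold at stage $n+1$ with $\varphi_{n+1}=\varphi_n$. Otherwise

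$$\|\hat z\|\le2(\|z_n\|+4\epsilon_n)\le R_n/2,$$

so $G(\hat z)=\varphi_n(\hat z)$. It follows that

$$|\varphi_n(z_n)|=|\varphi_n(\hat z)|\,|1\pm4\epsilon_n\nu^T\nabla\varphi_n|\le2|G(\hat z)|\le\frac{|\nu^Tz_n|}{2\epsilon_n}.$$

Thus $\varphi_{n+1}(y)=\varphi_n(y)-t\,\nu^Ty$ vanishes at $z_n$ for some $|t|\le1/(2\epsilon_n)$. Its gradient has norm at most $1/\epsilon_n$, and so $\|z_n\|\ge\epsilon_n$. An earlier $z_j$ with $\|z_j\|<R_{n+1}=\epsilon_{n-N}$ has $j>n-N$, so $\varphi_{n+1}$ vanishes there too. This completes the induction.

By the chain rule, $\|\Psi_{n+1}-\Psi_n\|_{C^2}=O(e^{-L-n})$ as long as $\|\Psi_n-\mathrm{id}\|_{C^2}\le1$. For large $L$, the maps therefore converge in $C^2$ to a map $\Psi$ within $\kappa$ of the identity. (If the method stops, take the last map constructed.) Finally, $\Psi(F(x_n))=z_n$ and $\epsilon_n\ge\exp(-\Lambda\rho_N^{\,n})$. ∎

Take $F=\mathrm{id}$, $B_0=I$ and $\kappa$ small. Then $\Psi$ satisfies the hypotheses of Theorem 2 with $\beta=1$, $\delta=K=\kappa$ and $\eta=\|x_0\|+\kappa$. Its residuals are comparable to the errors. Hence *$\rho_N$ is the largest R-order that a deterministic method using one function value per step can guarantee under those hypotheses, and the weighted method attains it.*

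## 5. The Choice of $v_n$

One might hope to keep the order $\rho_N$ while bounding $q_n$. A single quadratic system rules this out, however $v_n$ depends on the past.

Let $\tau_N>1$ be the root of $t^{2N+1}=2t+1$. Then $\tau_N^{2N}<3$. For $N\ge2$ we have $\rho_N<\frac32$, so $\rho_N^N=1/(\rho_N-1)>2$. Thus

$$\tau_N<3^{1/(2N)}<\rho_N.$$

Let $e_1,\dots,e_N$ be the coordinate vectors.

**THEOREM 6.** *Let $N\ge2$, $Q\ge1$ and $F(x)=x+(e_1^Tx)^2e_N$. Every neighborhood of $(0,I)$ contains a nonempty open set of pairs $(x_0,B_0)$ with the following property. For any choices of $v_n$ with $q_n\le Q$, the iteration (1) is well defined, and $\tau_N^{-n}\log(1/\|x_n\|)$ stays between two positive constants.*

*Proof.* We follow the characteristic polynomial of $G_n=B_n-I$. Write $\tau=\tau_N$, and normalize $v_n^Ts_n=1$, so that $\|v_n\|\le Q/\|s_n\|$.

*Step 1: exact recurrences.* Put

$$r_n=y_n-s_n=\bigl((e_1^Tx_{n+1})^2-(e_1^Tx_n)^2\bigr)e_N,$$

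and note that $e_1^Tx_n=e_1^TF_n$. Then

$$F_n=-(I+G_n)s_n,\qquad F_{n+1}=-G_ns_n+r_n,\qquad G_{n+1}=G_n+F_{n+1}v_n^T.$$

Define $C_n(z)=\operatorname{adj}(zI-G_n)$ and

$$\chi_n(z)=\det(zI-G_n)=\sum_{i=0}^Na_{n,i}z^{N-i},\qquad w_n(z)=C_n(z)F_n=\sum_{i=0}^{N-1}w_{n,i}z^{N-1-i}.$$

Thus $w_{n,0}=F_n$. We set $w_{n,N}=0$.

The formulas for a rank-one change of a determinant and an adjugate give $w_{n+1}=C_nF_{n+1}$ and $\chi_{n+1}=\chi_n-v_n^Tw_{n+1}$. Since $C_nG_n=zC_n-\chi_nI$,

$$w_n=-(1+z)C_ns_n+\chi_ns_n,\qquad w_{n+1}=-zC_ns_n+\chi_ns_n+C_nr_n.$$

Eliminating $C_ns_n$, we find

$$(1+z)(w_{n+1}-C_nr_n)=zw_n+\chi_ns_n,$$

$$(1+z)(\chi_{n+1}+v_n^TC_nr_n)=z(\chi_n-v_n^Tw_n).$$

Compare coefficients, starting with the constant term. If $\|G_n\|\le\frac12$, then

$$w_{n+1,i}=\sum_{j=i+1}^N(-1)^{j-i-1}(a_{n,j}s_n+w_{n,j})+O(\|r_n\|)\qquad(0\le i<N), \tag{15}$$

$$a_{n+1,i}=\sum_{j=i}^{N-1}(-1)^{j-i}(a_{n,j+1}-v_n^Tw_{n,j})+O\Bigl(\frac{Q\|r_n\|}{\|s_n\|}\Bigr)\qquad(1\le i<N), \tag{16}$$

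$$a_{n+1,N}=-v_n^TC_n(0)r_n. \tag{17}$$

*Step 2: the dominant terms.* Let $X_n\in\mathbb R^{2N}$ have coordinates

$$\alpha_i=-\log|a_{n,i}|\quad(1\le i\le N),\qquad \zeta_i=-\log\|w_{n,i}\|\quad(0\le i<N).$$

We shall show that $X_{n+1}=TX_n+O(1)$, where $T$ is the linear map

$$\zeta_i'=\alpha_{i+1}+\zeta_0,\qquad \alpha_i'=\zeta_i-\zeta_0\quad(1\le i<N),\qquad \alpha_N'=\zeta_0 .$$

Put $\gamma_i=(\tau^{2i}-1)/(\tau+1)$. Then

$$0=\gamma_0<\dots<\gamma_N=1/\tau,\qquad \gamma_{i+1}=\tau^2\gamma_i+\tau-1>\tau\gamma_i. \tag{18}$$

Hence the vector $\xi$ with $\alpha_i=\gamma_i$ and $\zeta_i=1+\tau\gamma_i$ satisfies $T\xi=\tau\xi$.

We also have $\|T^n\|=O(\tau^n)$. To see this, take any orbit of $T$, with coordinates $\alpha_{n,i},\zeta_{n,i}$, and write $l_n=\zeta_{n,0}$. Then $\alpha_{n,1}=l_{n+1}-l_n$ and $\alpha_{n,i+1}=\alpha_{n,1}+\alpha_{n+2,i}$. Therefore

$$\alpha_{n,i}=\sum_{j=0}^{i-1}(l_{n+2j+1}-l_{n+2j}),\qquad \zeta_{n,i}=l_n+\alpha_{n+1,i}\quad(i\ge1).$$

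Adding $\alpha_{n+1,N}=l_n$ and $\alpha_{n+2,N}=l_{n+1}$ gives $l_{n+2N+1}=2l_{n+1}+l_n$. So $l_n$, and with it every coordinate, is $O(\tau^n)$.

*Step 3: starting values.* Let $Se_1=0$ and $Se_{i+1}=e_i$. Fix $0<\sigma\le\frac14$ so that $(0,I+\sigma S)$ is interior to the given neighborhood. From now on, implied constants depend only on $N,Q,\sigma$, and angles are angles between lines.

Since $\operatorname{adj}(-\sigma S)e_N=\sigma^{N-1}e_1$, there is $0<\vartheta\le1/(8Q)$ with the following property. Whenever $\|G-\sigma S\|\le\vartheta$, the vector $\operatorname{adj}(-G)e_N$ has norm at least $\sigma^{N-1}/2$ and makes an angle at most $1/(4Q)$ with $e_1$.

For large $\Lambda$, put $\epsilon=e^{-\Lambda}$ and choose

$$G_0=\sigma S+\sum_{m=1}^N\epsilon^{\gamma_m}e_me_1^T,\qquad F_0=\sum_{m=1}^N\epsilon^{1+\tau\gamma_{m-1}}e_m .$$

The map $F$ is invertible, so this determines $x_0$. The rank-one formulas give

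$$a_{0,i}=-\sigma^{i-1}\epsilon^{\gamma_i}\quad(i\ge1),\qquad e_1^Tw_{0,i}=\sigma^i\epsilon^{1+\tau\gamma_i}.$$

For $m<N$, row $m$ of $(zI-G_0)w_0=\chi_0F_0$ gives

$$\sigma e_{m+1}^Tw_{0,i}=e_m^Tw_{0,i+1}-\epsilon^{\gamma_m}e_1^Tw_{0,i}-a_{0,i+1}e_m^TF_0 .$$

By (18) and descending induction on $i$, the right side is $o(\epsilon^{1+\tau\gamma_i})$ as $\Lambda\to\infty$. Thus, for large $\Lambda$,

$$X_0=\Lambda\xi+O(1),\qquad \|G_0-\sigma S\|<\vartheta/2,\qquad \angle(w_{0,i},e_1)<\vartheta/2\quad(0\le i<N). \tag{19}$$

These properties persist on an open set of starting values, and we use no others.

*Step 4: induction.* Let $g$ be one tenth of the least positive difference among the numbers $\gamma_i,\tau\gamma_i$, $0\le i\le N$. Put $t_n=\exp(-g\Lambda\tau^n)$. We claim that, if $\Lambda$ is large, then for all $n$,

$$\|X_n-\Lambda\tau^n\xi\|_\infty\le g\Lambda\tau^n,\qquad \|G_n-\sigma S\|\le\vartheta,\qquad \angle(w_{n,i},e_1)\le\vartheta\quad(0\le i<N). \tag{20}$$

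Assume this through index $n$. Then $\|G_n\|\le\frac12$, so $B_n$ is invertible, $\|s_n\|\asymp\|F_n\|$ and $\|r_n\|=O(\|F_n\|^2)$.

Measure sizes as powers of $\exp(-\Lambda\tau^n)$. Up to errors of at most $2g$ and constant factors, the terms of (15) have exponents $1+\gamma_j$ and $1+\tau\gamma_j$ with $j>i$, and the remainder has exponent at least $2$. By (18), the term $a_{n,i+1}s_n$ dominates:

$$w_{n+1,i}=a_{n,i+1}\bigl(s_n+O(t_n\|s_n\|)\bigr). \tag{21}$$

In particular $\|F_{n+1}\|=O(t_n\|s_n\|)$. Since $s_n=-F_n+F_{n+1}-r_n$, it follows that

$$\angle(s_n,F_n)=O(t_n),\qquad \angle(w_{n+1,i},F_n)=O(t_n),\qquad \|G_{n+1}-G_n\|=O(t_n). \tag{22}$$

The formula for $r_n$ now also gives $\|r_n\|\asymp\|F_n\|^2$.

For large $\Lambda$, any vector $u$ within angle $1/(4Q)$ of $e_1$ is within angle $1/(2Q)$ of $s_n$. The bound $q_n\le Q$ therefore gives

$$\frac{\|u\|}{2\|s_n\|}\le|v_n^Tu|\le\frac{Q\|u\|}{\|s_n\|}.$$

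This applies to each $w_{n,j}$ and to $C_n(0)r_n$. The terms of (16) thus have exponents $\gamma_{j+1}$ and $\tau\gamma_j$ with $j\ge i$, and the remainder has exponent at least $1=\tau\gamma_N$. By (18), $v_n^Tw_{n,i}$ dominates. Using (17) as well, we get

$$|a_{n+1,i}|\asymp\|w_{n,i}\|/\|F_n\|\quad(1\le i<N),\qquad |a_{n+1,N}|\asymp\|F_n\|.$$

Together with (21), this proves $X_{n+1}=TX_n+O(1)$.

The same relation holds at every earlier index. Step 2 and (19) therefore give

$$X_{n+1}-\Lambda\tau^{n+1}\xi=O(\tau^{n+1}),$$

with a constant independent of $\Lambda$ and $n$. This proves the first part of (20) at index $n+1$ when $\Lambda$ is large. The other parts follow by summing (22), since $\sum t_n\to0$ as $\Lambda\to\infty$.

By (20), $\log(1/\|F_n\|)$ lies between $(1-g)\Lambda\tau^n$ and $(1+g)\Lambda\tau^n$. Since $\|x_n\|\asymp\|F_n\|$, the theorem follows. ∎

The theorem covers Broyden's method, for which $Q=1$, and the column-updating method (see [13]), for which $Q=\sqrt N$. It also covers the projected update of [8], where $Q$ is the restart threshold.

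The number of function values needed for very high accuracy is inversely proportional to the logarithm of the order. The last column below is therefore a lower bound for the asymptotic advantage of the weighted method on the problems of Theorem 6. It grows like $2\log N/\log3$.

| $N$ | $\tau_N$ | $\rho_N$ | $\log\rho_N/\log\tau_N$ |
|---|---|---|---|
| 2 | 1.291 | 1.466 | 1.5 |
| 10 | 1.056 | 1.184 | 3.1 |
| 100 | 1.0055 | 1.0343 | 6.1 |

## 6. Concluding Remarks

Control of each factor $q_n$ and control of the total deterioration are different requirements. The weighted method has the second without the first. Theorem 6 shows that, for $N\ge2$, any full-step single-rank method of optimal order must give up a uniform bound on $q_n$.

Dennis [6] closes by discussing Powell's modification [16], which pays extra to make $B_n$ converge to $J(x^*)$. By Theorem 4(d), a regular run of the weighted method achieves this with no extra function values, unless it converges with order at least $\rho_{N-1}$.

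Our optimality statement concerns deterministic methods and Lipschitz Jacobians. It does not exclude higher orders for smoother systems, which are classical when $N=1$. All results assume exact arithmetic. Since $P_n$ can become very ill conditioned, an implementation should probably update a square root of it; we have not studied rounding errors or made numerical comparisons.
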